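# Fundamental limits of robust distributed parameter estimation: memory, bandwidth, and the optimality of consensus + innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain tuning improves the robustness of consensus + innovations (C+I) estimators, but it does not reveal how robust a distributed estimator can be. We study the smallest worst-case $\mathcal L_2$-gain from parameter variations to estimation errors, for bounded signals and up to a small finite resolution. There are $n$ agents with vector-valued outputs and $N$ parameters. The condition numbers of the excitation and of the time-varying graph, over windows of length $T$, are $\kappa\ge16$ and $12\le\chi\le n$. For fixed $n,\kappa,\chi$ and large $N$, there are three regimes. If each agent stores between order $N\log N$ and $o(N^2)$ bits, the optimal gain has order $\kappa\chi T$, and C+I with closed-form gains attains it. If this budget limits only communication, the order is $\sqrt\kappa\,\chi T$. Without either limit, it is $(\sqrt\kappa+\chi)T$. The last two orders are determined up to a factor $\log(\mathrm en/\chi)$. The lower bounds allow arbitrary nonlinear processing and encoding.

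## I. Introduction

### A. Motivation and literature review

A C+I estimator corrects each local estimate with the agent's own measurement and the estimates of its neighbors [2]. It converges under cooperative persistency of excitation (cPE) and average connectivity [3]. Lorenz-Meyer, Rueda-Escobedo, Moreno and Schiffer [1] wrote it as a gradient algorithm, constructed a strong Lyapunov function, and selected its gains by minimizing an upper bound on an $\mathcal L_2$-gain. Two questions remain. How far is a well-tuned C+I estimator from the best possible one? If it is not the best, which resource buys an improvement?

Answers require lower bounds for all estimators. The worst-case bounds of Chitour, Mason and Prandi [4] concern the gradient algorithm itself. In distributed optimization, Arjevani and Shamir [5] showed that order $\sqrt\kappa$ communication rounds are needed under a structural assumption on the iterates. Their bound without this assumption covers a single round. Bounds of order $\sqrt\kappa\,\chi$, times logarithmic factors, are known for time-varying graphs [6], [7]. They confine messages to linear spans of oracle responses, and so exclude agents that exchange encoded information about their regressors.

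Bounds for arbitrary algorithms exist in streaming regression. Certain linear-algebraic tasks need quadratic memory [9], and subquadratic memory limits the accuracy obtainable from independent isotropic regressors [8], [10]. These results do not describe how the conditioning of the excitation interacts with that of a network.

### B. Contributions

In the parameter range given in the abstract, and under the excitation and connectivity assumptions of [1] with edge weights allowed, we prove the following.

- Every estimator with subquadratic bandwidth has a gain of order at least $\sqrt\kappa\,\chi T$, even with unlimited local memory. The key step shows that two parties who exchange at most $N^2/\sqrt\kappa$ bits need order $\sqrt\kappa$ rounds to solve a least-squares problem to constant accuracy. No structural assumption is made.
- Every estimator with subquadratic memory has a gain of order at least $\kappa\chi T$. An explicitly tuned C+I estimator attains this order, and also the optimal order of noise attenuation.
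- Without resource limits, the gain is of order at least $(\sqrt\kappa+\chi)T$. We construct estimators that attain this bound and the bandwidth bound up to a factor $O(\log(\mathrm en/\chi))$.

Section II introduces the model, and Section III states the results. Sections IV and V contain an example and the conclusions. All proofs are in Section VI.

### Notation

The Euclidean and induced norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $\|f\|_t^2=\int_0^t\|f\|^2\,\mathrm ds$. For a signal with one component per agent, $\|f\|_t^2=\frac1n\sum_i\|f_i\|_t^2$. Shannon entropy, differential entropy, mutual information and relative entropy are $\mathsf H$, $h$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$. Logarithms are natural, and the constants in $O(\cdot)$ are universal.

## II. Distributed parameter estimation with limited resources

### A. Disturbed system

Agent $i$ observes a piecewise continuous regressor $C_i(t)\in\mathbb R^{N\times N}$, possibly with zero rows, and the output
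$$y_i(t)=C_i(t)\theta(t)+\delta_i(t).$$
The parameter $\theta$ is locally absolutely continuous, and $\delta_i$ is measurement noise. The communication graph is undirected, with piecewise constant weights $a_{ij}(t)\ge0$ and Laplacian $L(t)$. Put $P_n=I_n-\frac1n\mathbf 1\mathbf 1^\top$.

**Assumption 1.** For given $T>0$, $r\ge\mu>0$ and $\rho\ge\lambda>0$, the following hold for all $t\ge0$ and all $i$.

- (A1.1) $\frac1{nT}\int_t^{t+T}\sum_jC_j^\top C_j\,\mathrm ds\ge\mu I_N$ and $\|C_i(t)\|^2\le r$.
- (A1.2) $\frac1T\int_t^{t+T}L\,\mathrm ds\ge\lambda P_n$ and $\|L(t)\|\le\rho$.
- (A1.3) $\|\theta(t)\|\le1$ and $\|\delta_i(t)\|\le\sqrt r$.

The first two conditions are those of [1] in normalized form. The third fixes the signal range, which is necessary when bits are counted. The condition numbers are
$$\kappa=r/\mu,\qquad \chi=\rho/\lambda .$$
With scalar gains, the C+I estimator is
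$$\dot{\hat\theta}_i=-\gamma\alpha\sum_ja_{ij}(\hat\theta_i-\hat\theta_j)-\gamma C_i^\top(C_i\hat\theta_i-y_i),\qquad\hat\theta_i(0)=0.\tag{1}$$

### B. Classes of estimators

Divide time into *slots* $[sT/3,(s+1)T/3)$, $s=0,1,\dots$. The *data* of an agent are its regressor, its output and its incident edge weights. Let $\mathcal K_i(s)$ be the connected component of $i$ in the union of the graphs of slot $s$.

Each agent enters a slot with a *record*, which is initially empty. During slot $s$, agent $i$ produces its estimate $\hat\theta_i(t)$ and a *word*. Both are arbitrary measurable functions of time, of the records of the agents in $\mathcal K_i(s)$, and of their data in that slot. We distinguish three nested classes.

- **Memory $M$:** words have $M$ bits, and the record is the agent's latest word.
- **Bandwidth $M$:** words have $M$ bits, and the record contains all past words and all past data of the agent.
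- **Unrestricted:** as in the second class, but words are arbitrary.

The first class contains every estimator whose local state fits in $M$ bits. Examples are digital implementations of momentum methods, gradient tracking and limited-memory quasi-Newton methods. The second class contains every protocol in which everything an agent receives during a slot can be described by $M$ bits. Computation within a slot is free, which strengthens the lower bounds. The estimators that we construct are causal and communicate only along active edges.

### C. Performance measure

Let $\tilde\theta_i=\hat\theta_i-\theta$. An estimator has *gains $(g_\theta,g_\delta)$ at resolution $\varepsilon$* if there is a constant $b$ such that
$$\|\tilde\theta\|_t\le g_\theta\|\dot\theta\|_t+g_\delta\|\delta\|_t+\varepsilon\sqrt t+b\tag{2}$$
for all $t$ and all signals satisfying Assumption 1. For $\varepsilon=0$, this is the usual $\mathcal L_2$-gain inequality. The term $\varepsilon\sqrt t$ allows for rounding.

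## III. Main results

### A. Two information bounds

A *test of length $K$* consists of a random vector $\theta^\circ\in\mathbb R^N$, random matrices $E_1,\dots,E_{K+1}$ with $N$ columns and at most $N$ rows, and an event $\mathcal A$ on which
$$\|\theta^\circ\|\le1,\qquad E_k^\top E_k\le I_N,\qquad E_k^\top E_k+E_{k+1}^\top E_{k+1}\ge\tfrac4\kappa I_N\tag{3}$$
for all applicable $k$. Write $O_k=(E_k,E_k\theta^\circ)$. A guess $\hat\theta$ *fails* the test if
$$\mathbb P\big(\mathcal A\text{ and }\|\hat\theta-\theta^\circ\|\ge c_0\big)\ge\tfrac12,\qquad c_0=10^{-4}.$$
In the next two lemmas, $\kappa_0$ is a sufficiently large universal constant. The first lemma concerns two parties who hold $O_1$ and $O_2$ and speak alternately.

**Lemma 1.** Let $\kappa\ge\kappa_0$, $N\ge100\kappa$ and $K=\lfloor10^{-6}\sqrt\kappa\rfloor$. There is a test of length $K$, with $E_{k+2}=E_k$, that has the following property. Let $Z_k=f_k(Z_1,\dots,Z_{k-1},O_k)$, $k\le K$, be binary words whose fixed lengths sum to $\mathsf M\le N^2/\sqrt\kappa$. Then, for $k\le K+1$, every guess computed from $(Z_1,\dots,Z_{k-1},O_k)$ fails.

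The second lemma concerns observations that cannot be revisited.

**Lemma 2.** Let $\kappa\ge\kappa_0$, $(\mathsf M+N)\kappa^2\log\kappa\le N^2$ and $K=\lfloor10^{-6}\kappa\rfloor$. There is a test of length $K$ with the following property. Let $Z_0$ be constant and $Z_k=f_k(Z_{k-1},O_k)\in\{0,1\}^{\mathsf M}$. Then, for $k\le K+1$, every guess computed from $(Z_{k-1},O_k)$ fails.

### B. Lower bounds on the $\mathcal L_2$-gain

A time-varying graph can stretch each step of a test over order $\chi$ windows. This gives the main result.

**Theorem 1.** There is a universal constant $c>0$ such that the following holds. Let $N\ge2$, $\kappa\ge16$, $12\le\chi\le n$ and $0\le\varepsilon\le10^{-5}$. Consider an estimator with gains $(g_\theta,g_\delta)$ at resolution $\varepsilon$.

1. In every case, $g_\theta\ge c(\sqrt\kappa+\chi)T$ and $g_\delta\ge(1-\varepsilon)/\sqrt\mu$.
2. If it has bandwidth $M$ and $n(M+N)\kappa\chi\le N^2$, then $g_\theta\ge c\sqrt\kappa\,\chi T$.
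3. If it has memory $M$ and $n(M+N)\kappa^2\log\kappa\le N^2$, then $g_\theta\ge c\,\kappa\chi T$.

### C. Estimators that attain the bounds

**Theorem 2.** Under Assumption 1, the estimator (1) with
$$\alpha=\frac r\lambda,\qquad\gamma=\frac1{2r\chi T}\tag{4}$$
has gains $g_\theta=25\kappa\chi T$ and $g_\delta=\sqrt{6/\mu}$ at resolution zero. For $0<\varepsilon\le\frac12$, a rounded version has the same gains at resolution $\varepsilon$, with memory $M=O(N\log(nN\kappa\chi/\varepsilon))$.

**Theorem 3.** Let Assumption 1 hold with $\chi\le n$, let $0<\varepsilon\le\frac12$, and put $\tau=\chi\log(\mathrm en/\chi)$. The following gains are attainable at resolution $\varepsilon$, together with $g_\delta=3/\sqrt\mu$.

1. An unrestricted estimator attains $g_\theta=O((\sqrt\kappa+\tau)T)$.
2. An estimator with bandwidth $M=O\big(n\tau\sqrt\kappa\,N(\sqrt\kappa+\log(N/\varepsilon))\big)$ attains $g_\theta=O(\sqrt\kappa\,\tau T)$.

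Combining the three theorems gives the following statement.

**Corollary 1.** Fix $\kappa\ge16$, $12\le\chi\le n$ and $0<\varepsilon\le10^{-5}$. Let $C'N\log N\le M=o(N^2)$, where $C'$ is large enough in terms of $n,\kappa,\chi,\varepsilon$. For all large $N$, the infimum of $g_\theta$ obeys the following bounds, up to universal constants.

| Class | Lower bound | Upper bound |
|---|---|---|
| Memory $M$ | $\kappa\chi T$ | $\kappa\chi T$, attained by C+I |
| Bandwidth $M$ | $\sqrt\kappa\,\chi T$ | $\sqrt\kappa\,\chi T\log(\mathrm en/\chi)$ |
| Unrestricted | $(\sqrt\kappa+\chi)T$ | $(\sqrt\kappa+\chi\log(\mathrm en/\chi))T$ |

In each row, the same estimator attains the optimal order $1/\sqrt\mu$ of $g_\delta$.

## IV. Example

Let $n\ge12$. Suppose that the designer knows only the graph constants $\rho=n$ and $\lambda=1$, which are those of a unit-weight star, and the excitation constants $r$ and $\mu=r/n^2$. Then $\chi=n$, $\kappa=n^2$, and the logarithm in Corollary 1 equals one. The tuning (4) is $\alpha=r$, $\gamma=1/(2rnT)$, and it guarantees $g_\theta=25n^3T$.

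For large $N$, no estimator with subquadratic memory improves the order $n^3T$. Storing local Gramians while still exchanging only vectors lowers the optimal order to $n^2T$. Exchanging the Gramians as well lowers it to $nT$.

## V. Conclusions

In the range covered by Corollary 1, tuned C+I is optimal up to a constant among all estimators with subquadratic memory. Unlimited local memory replaces $\kappa$ by $\sqrt\kappa$. The two condition numbers nevertheless multiply as long as the bandwidth is subquadratic.

These are worst-case statements over Assumption 1, and a particular network may permit better performance. The resource bounds use outputs with order $N$ rows, and their constants are far from practical values. The logarithmic gap, the range $\chi>n$, and networks whose combined memory exceeds $N^2$ bits are not settled here.

## VI. Proof of the main results

We use three known facts.

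**(F1)** For probability measures $P,Q$, a bounded function $f\ge0$ and an event $\mathcal E$,
$$\mathbb E_P\log f\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qf,\qquad P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal E))}.$$

**(F2)** The singular values of an $m\times q$ standard Gaussian matrix, $m\ge q$, lie within $\sqrt q+t$ of $\sqrt m$ with probability at least $1-2\mathrm e^{-t^2/2}$ [15].

**(F3)** Let $\mathsf m$ be the invariant probability on the $d$-dimensional subspaces of $\mathbb R^p$, $0<d<p$, and let $\omega_d$ be the volume of the unit $d$-ball. Every bounded Borel set $\mathcal B\subset\mathbb R^p$ satisfies the Busemann–Straus–Grinberg inequality [14]
$$\int\big(\mathrm{vol}_d(\mathcal B\cap V)/\omega_d\big)^p\,\mathrm d\mathsf m(V)\le\big(\mathrm{vol}_p(\mathcal B)/\omega_p\big)^d .$$

### A. Proof of Lemma 1

We turn (F3) into an entropy inequality by the duality used in [13]. We then combine it with the rectangle property of communication protocols [12].

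*Step 1: an entropy inequality.* Let $\sigma$ and $\sigma_V$ be the uniform laws on the unit spheres of $\mathbb R^p$ and $V$. Let $x$ be a random unit vector in a random $d$-dimensional subspace $V$. Suppose that $(x,V)$ has a bounded density with respect to the rotation-invariant law of such pairs. We claim that
$$\mathrm{KL}(P_x\|\sigma)\le\frac pd\,\mathbb E\,\mathrm{KL}(P_{x|V}\|\sigma_V)+\frac1d\,\mathrm{KL}(P_V\|\mathsf m).\tag{5}$$
Put $f=(\mathrm dP_x/\mathrm d\sigma)^{d/p}$ and $\bar f(V)=\int f\,\mathrm d\sigma_V$. Applying (F3) to the star-shaped set with radial function $f^{1/d}$ gives $\int\bar f^{\,p}\,\mathrm d\mathsf m\le1$. By (F1),
$$\mathbb E\log f(x)\le\mathbb E\,\mathrm{KL}(P_{x|V}\|\sigma_V)+\mathbb E\log\bar f(V),\qquad p\,\mathbb E\log\bar f(V)\le\mathrm{KL}(P_V\|\mathsf m).$$
Since $\mathbb E\log f(x)=\frac dp\mathrm{KL}(P_x\|\sigma)$, this proves (5).

*Step 2: the test.* Let $p=N+1$. Choose an integer $\nu$ of the same parity as $p$ with $18N/\sqrt\kappa\le\nu\le19N/\sqrt\kappa$. Put $d=(p-\nu)/2\ge N/4$ and $D=d+\nu$.

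Draw $x$ with density $f_0\propto|x_p|^\nu$ with respect to $\sigma$. Given $x$, draw two $D\times p$ matrices $X_1,X_2$ whose rows are all independent with law $\mathcal N(0,I_p-xx^\top)$. Define $\vartheta\in\mathbb R^N$ by $x=x_p(\vartheta,1)$. Since $X_jx=0$, we can write $X_j=[A_j,\,-A_j\vartheta]$. Set
$$\theta^\circ=\tfrac12\sqrt{\nu/N}\,\vartheta,\qquad E_j=A_j/(3\sqrt N),\quad j=1,2.$$
Knowing $O_j$ is then equivalent to knowing $X_j$.

The density of $\vartheta$ is proportional to $(1+\|\vartheta\|^2)^{-D}$. Given $\vartheta$, the $2D$ rows of the stacked matrix $A=\mathrm{col}(A_1,A_2)$ have covariance $(I_N+\vartheta\vartheta^\top)^{-1}$. Hence $(\vartheta,A)$ has density proportional to
$$\exp\big(-\tfrac12\|A\|_F^2-\tfrac12\|A\vartheta\|^2\big).$$
Integration over $\vartheta$ produces the factor $\det(A^\top A)^{-1/2}$. Therefore $A^\top A$ is Wishart with $2D-1=N+\nu$ degrees of freedom. By (F2) with $t=\nu/(9\sqrt N)$, the singular values of $A$ lie in $[\nu/(3\sqrt N),3\sqrt N]$ with probability at least $1-2\mathrm e^{-2N/\kappa}$.

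Let $\mathcal A$ be the event that this holds and that $\frac14\le\|\theta^\circ\|\le1$. It implies (3). The variable $\|\vartheta\|^2$ is distributed as a ratio of independent chi-square variables with $N$ and $\nu+1$ degrees of freedom. Both numbers are large, so $\mathbb P(\mathcal A)\ge\frac34$.

We also need
$$R_0:=\mathrm{KL}(P_x\|\sigma)\le\nu.\tag{6}$$
By Jensen's inequality, $R_0\le\log\int f_0^2\,\mathrm d\sigma$. A standard normal variable $g$ is a coordinate of a uniform unit vector times an independent radius. Thus
$$\int f_0^2\,\mathrm d\sigma\le\Theta(\nu):=\mathbb E|g|^{2\nu}/(\mathbb E|g|^\nu)^2.$$
We have $\Theta(0)=1$, $\Theta(1)=\pi/2$ and $\Theta(\nu+2)/\Theta(\nu)=(2\nu+1)(2\nu+3)/(\nu+1)^2\le4$. Hence $\Theta(\nu)\le2^\nu$, which gives (6).

*Step 3: information gained in one round.* Put $\Pi_k=(Z_1,\dots,Z_k)$ and $I_k^j=I(x;\Pi_k|X_j)$. Each value of $\Pi_k$ corresponds to a product set of pairs $(X_1,X_2)$. Consequently, $X_1$ and $X_2$ remain independent given $(x,\Pi_k)$. If party 2 sends $Z_l$, then
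$$I(x;Z_l|\Pi_{l-1},X_1)=\mathsf H(Z_l|\Pi_{l-1},X_1)-\mathsf H(Z_l|\Pi_{l-1},x)\le I(x;Z_l|\Pi_{l-1}),$$
while $I(x;Z_l|\Pi_{l-1},X_2)=0$. The same holds with the parties exchanged. Summing over $l$ gives
$$I_k^1+I_k^2\le I(x;\Pi_k).\tag{7}$$

Let $V=\ker X_1$, which has dimension $d$. The pair $(x,V)$ has density $f_0(x)$ with respect to the invariant law. By the chain rule, $R_0=R_1+R_2$, where
$$R_1=\mathbb E\,\mathrm{KL}(P_{x|V}\|\sigma_V),\qquad R_2=\mathrm{KL}(P_V\|\mathsf m).$$
Rotation invariance makes $x$ and $X_1$ independent given $V$, so $I(x;\Pi_k|V)\le I_k^1$. Apply (5) conditionally on each value of $\Pi_k$ and average. Since $I(V;\Pi_k)\le\mathsf M$,
$$I(x;\Pi_k)+R_0\le\frac pd(I_k^1+R_1)+\frac{\mathsf M+R_2}d\le\frac pd(I_k^1+R_0)+\frac{\mathsf M}d .$$
Now use (6), (7), $p/d=2+\nu/d$ and $\mathsf M\le\nu d$. We obtain
$$I_k^2\le(1+\nu/d)(I_k^1+2\nu),\tag{8}$$
and likewise with the parties exchanged.

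A speaker learns nothing from its own word, and (8) says that the listener ends up knowing little more than the speaker. Thus $F_k=\max_jI_k^j$ satisfies $F_0=0$ and $F_k\le(1+\nu/d)(F_{k-1}+2\nu)$. Since $\nu\le K\nu\le d/100$,
$$F_k+\nu\le2K\nu\,\mathrm e^{K\nu/d}+\nu\le d/30\qquad(k\le K).$$

*Step 4: failure of a guess.* By symmetry, let $\hat\theta$ depend on $(\Pi_{k-1},X_1)$. Let $\hat x$ be the unit vector along $(2\sqrt{N/\nu}\,\hat\theta,1)$. On $\mathcal A$, the inequality $\|\hat\theta-\theta^\circ\|<c_0$ implies $(\hat x^\top x)^2\ge\frac12$.

Compare the true law with the law in which $x$ is redrawn from $\sigma_V$ given $(\Pi_{k-1},X_1)$. Their relative entropy is $I^1_{k-1}+R_1\le d/30$. Under the second law, the spherical cap bound gives $(\hat x^\top x)^2\ge\frac12$ a probability of at most $2\mathrm e^{-d/4}$. By (F1), its true probability is at most $\frac14$. Since $\mathbb P(\mathcal A)\ge\frac34$, the guess fails. ∎

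### B. Proof of Lemma 2

We adapt the method of posterior replicas and Gram determinants from [10]. There the information grows by $O(N)$ per independent block, whereas we need $O(N/\kappa)$ for correlated blocks. Autoregressive Gaussian regressors were used in [11] to bound the speed of stochastic gradient descent.

*Step 1: entropy and determinants.* Let $X$ be a random $m\times q$ matrix with $q\le m/2$, finite entropy, and $\mathbb E\|X\|_F^2\le smq$. We claim that
$$h(X)\le\frac{mq}2\log(2\pi\mathrm es)+\frac{m-q}2\,\mathbb E\log\det\frac{X^\top X}{ms}+2q^2\log\frac{\mathrm em}q.\tag{9}$$
By scaling, take $s=1$, and put $l=(m-q)/2$. Compare the law of $X$ with the density
$$\mathcal Z^{-1}\det(X^\top X)^{-l}\exp\big(-q\|X\|_F^2/(2m)\big).$$
Nonnegativity of relative entropy gives $h(X)\le\log\mathcal Z+l\,\mathbb E\log\det X^\top X+q^2/2$. The Gram determinant of a standard Gaussian matrix is a product of independent chi-square variables with $m,\dots,m-q+1$ degrees of freedom. Hence
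$$\mathcal Z=(2\pi)^{mq/2}(m/q)^{q^2/2}\prod_{j=0}^{q-1}\frac{\Gamma((q-j)/2)}{2^l\,\Gamma((m-j)/2)}.$$
Since $(\log\Gamma)'(z)\ge\log z-1/z$, the logarithm of the $j$th factor is at most
$$-\int_0^l\log(2z)\,\mathrm dz+\log\frac{m-j}{q-j}\le-l\log m+\frac m2+\log\frac{m-j}{q-j}.$$
The last terms sum to $\log\binom mq\le q\log(\mathrm em/q)$, and (9) follows.

*Step 2: the test.* Put $d=\lfloor N/5\rfloor$ and $D=N-d$, so that $4d\le D\le5d$. Put $\eta=6000/\kappa$ and $a=\sqrt{1-\eta}$. Let $u\sim\mathcal N(0,I_d)$ and $v\sim\mathcal N(0,I_D)$. Let $B_1,A_1,A_2,\dots$ be $D\times d$ matrices with $\mathcal N(0,1/D)$ entries. All these variables are independent. Define
$$B_{k+1}=aB_k+\sqrt\eta A_k,\qquad E_k=[B_k,\ I_D]/\sqrt5,\qquad\theta^\circ=(u,v)/(2\sqrt N).$$
Then $O_k$ is equivalent to $(B_k,w_k)$, where $w_k=B_ku+v$.

Let $\mathcal A$ be the event that $\|\theta^\circ\|\le1$, that $\|B_k\|\le2$ for $k\le K+1$, and that $B_{k+1}-B_k$ has smallest singular value at least $\sqrt\eta/4$ for $k\le K$. By (F2) and $N\ge\kappa^2$, we have $\mathbb P(\mathcal A)\ge\frac34$.

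For any vector $(u',v')$, put $s=\|B_ku'+v'\|^2+\|B_{k+1}u'+v'\|^2$. On $\mathcal A$ we have $\|u'\|^2\le32s/\eta$ and $\|v'\|^2\le2s+8\|u'\|^2$. Thus $\|(u',v')\|^2\le290s/\eta$, which gives (3).

*Step 3: information gained in one step.* Let $F_k=I(u;Z_{k-1},B_k,w_k)$. Each $F_k$ is finite, and $F_1=\frac12\mathbb E\log\det(I_d+B_1^\top B_1)\le\frac d2\log2$. We show that, for every integer $1\le q\le d/2$,
$$F_{k+1}\le\Big(1+\frac{2q}d\Big)F_k+2\eta D+4q\log\frac{\mathrm eD}q+\frac{\mathsf M+d}q.\tag{10}$$

Abbreviate $B=B_k$, $B'=B_{k+1}$, $A=A_k$, $\Delta=B'-B$ and $S=(Z_k,w_k)$. Draw the $q$ columns of a matrix $U$ independently from the law of $u$ given $(S,B)$, keeping $A$ independent of $(U,S,B)$. Define
$$Y=\Delta U,\quad G=U^\top U,\quad Q=UG^{-1/2},\quad\Xi=-\mathbb E\log\det(G/d),\quad I_U=I(U;B|S,B').$$
Data processing gives $h(U|S,B)\ge q(h(u)-F_k)$, and $h(U|S,B')=h(U|S,B)+I_U$. In particular, $I_U$ is finite. Applying (9) to $U$ shows that $\Xi$ is finite and
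$$\frac\Xi2\le\frac{2q}dF_k+2q\log\frac{\mathrm ed}q.\tag{11}$$

Each column of $U$ has the same joint law with $(S,B,B')$ as $u$, and $w_{k+1}=w_k+\Delta u$. Subadditivity of entropy therefore gives $q(h(u)-F_{k+1})\ge h(U|S,B',Y)$. Expanding $h(U,Y|S,B')$ in both orders yields
$$q(F_{k+1}-F_k)\le h(Y)-h(Y|U,S,B')-I_U.\tag{12}$$

To bound the conditional entropy, write $B=aB'+\sqrt\eta A'$ with $A'=\sqrt\eta B-aA$. The matrix $A'$ has independent $\mathcal N(0,1/D)$ entries and is independent of $B'$. Given $(U,B')$, the matrix $Y$ is a translate of $-\sqrt\eta A'QG^{1/2}$.

Compare the law of $A'Q$ given $(U,S,B')$ with that of independent $\mathcal N(0,1/D)$ entries. By data processing, the expected relative entropy is at most
$$I(A';U,S,B')=I(B;S|B')+I_U\le\mathsf M+d+I_U.$$
Here we used $I(B;w_k|B')\le h(w_k)-h(v)\le\frac D2\log(1+d/D)$. Since $A$ is independent of $(B,Q)$, we also have $\mathbb E\|A'Q\|_F^2\ge(1-\eta)q$. Entropy equals cross-entropy minus relative entropy, so
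$$h(Y|U,S,B')\ge\frac{Dq}2\log\frac{2\pi\mathrm e\eta d}D-\frac D2\Xi-\frac{\eta Dq}2-\mathsf M-d-I_U.\tag{13}$$

To bound $h(Y)$, put $\beta=\eta(1+3\eta)$. We have $\Delta=\sqrt\eta A-(1-a)B$ and $1-a\le\eta$, and (F2) gives $\mathbb E\|B\|^2\le3$. It follows that
$$\mathbb E\|\Delta Q\|_F^2\le\beta q,\qquad\mathbb E\|Y\|_F^2=2(1-a)dq\le\beta dq.$$
Also, $\det Y^\top Y=\det G\,\det(Q^\top\Delta^\top\Delta Q)$. Jensen's inequality then gives $\mathbb E\log\det(Y^\top Y/(\beta d))\le-\Xi$. By (9),
$$h(Y)\le\frac{Dq}2\log\frac{2\pi\mathrm e\beta d}D-\frac{D-q}2\Xi+2q^2\log\frac{\mathrm eD}q.\tag{14}$$
Insert (13) and (14) into (12). The terms $I_U$ and $\frac D2\Xi$ cancel, and (11) gives (10).

*Step 4: failure of a guess.* Take $q=\lfloor d/(\kappa\log\kappa)\rfloor$. The hypothesis gives $q\ge d/(2\kappa\log\kappa)$. The last three terms of (10) are then at most $10\eta d$, $12d/\kappa$ and $72d/\kappa$, so their sum is at most $11\eta d$. Since $K\eta\le\frac1{100}$ and $(1+2q/d)^K\le2$, we obtain $F_k\le d$ for $k\le K+1$.

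A guess within $c_0$ of $\theta^\circ$ locates $u$ within $5c_0\sqrt d$. If $u$ were independent of the guess, a volume bound would give this event probability at most $(5\sqrt{\mathrm e}\,c_0)^d\le\mathrm e^{-6d}$. By (F1), its true probability is at most $\frac14$. Hence the guess fails. ∎

### C. Proof of Theorem 1

The moving cut constructed below plays the role of the rotating star in [6]. It remains effective when connected agents share information instantly.

*Step 1: the graph.* Put
$$n_0=\lfloor n/3\rfloor\ge n/4,\qquad n_1=\lceil3n/\chi\rceil\le4n/\chi,\qquad J=\lfloor\chi/12\rfloor\ge\chi/24.$$
In slot $s$, let $m_s=n_0+n_1\operatorname{dist}(s,2J\mathbb Z)$. The graph consists of a left clique $\{1,\dots,m_s\}$ and a right clique $\{m_s+1,\dots,n\}$, with edge weights $\rho/n$. Thus $\|L\|\le\rho$. Since $Jn_1\le n/3$, the first $n_0$ agents always belong to the left clique, and the last $n_0$ to the right clique. Call these agents *sensors*.

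Between consecutive slots, $n_1$ agents change cliques. Over the two slots, each of them is adjacent to every other agent, and the edges among them occur twice. The Laplacian of a unit-weight spanning star is at least $P_n$. Hence the two Laplacians sum to at least $(\rho n_1/n)P_n\ge3\lambda P_n$. Every window of length $T$ contains two consecutive full slots, so (A1.2) holds.

*Step 2: embedding a test.* Take a test of length $K$ and put $H=KJT/3$. In the slots $(j-1)J\le s<jJ$, $1\le j\le K$, give label $j$ to the clique that is about to shrink and label $j+1$ to the other. Right cliques have odd labels and left cliques have even labels. The label of each agent is nondecreasing in time.

A sensor with label $k$ receives $C_i=\sqrt rE_k$, padded with zero rows. All other regressors vanish. On $[0,H)$, let $\delta=0$ and $\theta(t)=(t/H)\theta^\circ$. On $\mathcal A$, (3) gives $\frac1n\sum_iC_i^\top C_i\ge\mu I_N$ at every instant. The data of a clique with label $k$ are functions of $O_k$. Since labels never decrease, we can simulate the estimator one label at a time, taking the slots of each label in chronological order.

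*Bandwidth $M$.* Use the test of Lemma 1, and let $Z_k$ list all words produced under label $k$. The past data of an agent with label $k$ are functions of $O_k$, because $E_{k+2}=E_k$ and sensors never change sides. Its past words were produced under labels at most $k$. Hence $Z_k$ and all estimates under label $k$ are functions of $(Z_1,\dots,Z_{k-1},O_k)$. The total length is at most $nMKJ\le N^2/\sqrt\kappa$, and the hypothesis also gives $N\ge144\kappa$. For $\kappa\ge\kappa_0$, Lemma 1 applies.

*Memory $M$.* Use the test of Lemma 2. Let $Z_k$ list, for each agent, the last word that it produced under a label at most $k$, with a fixed word if there is none. This takes $nM$ bits. An agent enters label $k$ with the record stored in $Z_{k-1}$. Hence $Z_k$ and all estimates under label $k$ are functions of $(Z_{k-1},O_k)$. For $\kappa\ge\kappa_0$, Lemma 2 applies.

*Unrestricted.* Use $K=1$, $E_1=0$, $E_2=I_N$ and $\theta^\circ=\pm e_1$, where $e_1$ is a coordinate vector and the sign is uniform. Let $\mathcal A$ be the sure event. The estimates of the right sensors do not depend on the sign.

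In each case, the guess $(H/t)\hat\theta_i(t)$ fails for every right sensor $i$ and every $0<t<H$.

*Step 3: from failure to gain.* At least $n/4$ agents are right sensors. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\tilde\theta\|_H^2\big]\ge\frac14\cdot\frac12\int_0^H(c_0t/H)^2\,\mathrm dt=\frac{c_0^2H}{24}.$$
Fix a realization in $\mathcal A$ with at least this error. On $[H,2H)$, return $\theta$ linearly to zero, using $C_i=\sqrt rI_N$ and the complete graph with weights $\rho/n$.

Once the past is fixed, the continuation of the estimator belongs to the same class. We can therefore repeat the construction indefinitely. The resulting signals satisfy Assumption 1. Indeed, the excitation bound holds pointwise, and every window contains either a full slot with the complete graph or two consecutive slots from Step 1.

After $P$ periods, (2) gives
$$c_0\sqrt{PH/24}\le g_\theta\sqrt{2P/H}+\varepsilon\sqrt{2PH}+b.$$
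Letting $P\to\infty$ yields
$$g_\theta\ge(c_0/7-\varepsilon)H\ge4\cdot10^{-6}\,K\chi T/72.$$
This proves parts 2 and 3 for $\kappa\ge\kappa_0$, and the term $\chi T$ in part 1. For $\kappa<\kappa_0$, parts 2 and 3 follow from that term after decreasing $c$.

*Step 4: the remaining bounds.* Use the complete graph and $\delta=0$. Let $\omega=4/(\sqrt\kappa T)$ and
$$\theta(t)=\pm(\cos\omega t,\sin\omega t,0,\dots,0),\qquad C_i=\sqrt r\,(I_N-\theta\theta^\top).$$
Since $\omega T\le1$, the excitation level is
$$\frac r2\Big(1-\frac{\sin\omega T}{\omega T}\Big)\ge\frac{r(\omega T)^2}{16}=\mu.$$
Both signs give the same data. For each $t$, one of them therefore has $\|\tilde\theta\|_t\ge\sqrt t$. Hence $g_\theta\ge(1-\varepsilon)\sqrt\kappa T/4$.

The same argument with $C_i=\sqrt\mu I_N$, $\theta=\pm e_1$ and $\delta_i=-\sqrt\mu\,\theta$ gives $g_\delta\ge(1-\varepsilon)/\sqrt\mu$. ∎

### D. Proof of Theorem 2

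We use the gradient form of [1] and a classical window estimate for gradient flows; see [4] and the references there. Let $\bar C=\mathrm{diag}(C_i)$, $\Lambda=\mathrm{col}(\bar C,\sqrt\alpha L^{1/2}\otimes I_N)$ and $\bar\delta=\mathrm{col}(\delta,0)$. The stacked error satisfies
$$\dot x=-\gamma\Lambda^\top e-\mathbf 1\otimes\dot\theta,\qquad e=\Lambda x-\bar\delta.$$
By (4), $\gamma\|\Lambda\|^2\le\gamma r(1+\chi)\le1/T$.

Let $S$ and $W$ be the averages of $\bar C^\top\bar C$ and $L\otimes I_N$ over a window. Split a vector as $z=z_0+z_1$ with $z_1=(P_n\otimes I_N)z$. Then
$$\mu\|z_0\|^2\le z_0^\top Sz_0\le2z^\top Sz+2r\|z_1\|^2,\qquad r\|z_1\|^2\le\alpha z^\top Wz.$$
Therefore $S+\alpha W\ge\frac\mu3I$.

First let $\dot\theta=0$, and write $[f]_t^2=\frac1T\int_t^{t+T}\|f\|^2\,\mathrm ds$. For $s\in[t,t+T]$, we have $\|\Lambda(s)(x(s)-x(t))\|\le[e]_t$. Thus
$$\sqrt{\mu/3}\,\|x(t)\|\le[\Lambda x]_t+[e]_t,\qquad\frac{\mathrm d}{\mathrm dt}\|x\|^2=\gamma\big(\|\bar\delta\|^2-\|\Lambda x\|^2-\|e\|^2\big).\tag{15}$$
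For $x(0)=0$, integration bounds the $\mathcal L_2$-gain from $\bar\delta$ to $x$ by $\sqrt{6/\mu}$. By causality, the bound also holds on finite intervals.

For $\bar\delta=0$, (15) gives $\|x(t+T)\|^2\le(1-\frac1{12\kappa\chi})\|x(t)\|^2$. The transition matrix therefore satisfies
$$\|\Phi(s+t,s)\|\le\exp\Big(-\frac{\lfloor t/T\rfloor}{24\kappa\chi}\Big).\tag{16}$$
The integral of the right-hand side over $t\ge0$ is at most $25\kappa\chi T$. Young's convolution inequality gives the gain from $\dot\theta$. The initial error contributes a constant $b$, and superposition proves (2) with $\varepsilon=0$.

Now round each local estimate at the end of every slot, with error at most $\varepsilon/(75\kappa\chi)$. By (16), these errors change the stacked estimate by at most $\varepsilon\sqrt n$ at any time. The forcing term $\gamma\bar C^\top y$ in (1) has norm at most $\sqrt n/(\chi T)$, so the stacked estimate has norm at most $26\kappa\sqrt n$. Hence $O(\log(nN\kappa\chi/\varepsilon))$ bits per coordinate suffice. ∎

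### E. Proof of Theorem 3

*Step 1: flooding.* Let informed agents forward a message to their current neighbors. Suppose that the informed set grows from $\mathcal S$ to $\mathcal S'$ during a window. Every edge leaving $\mathcal S$ ends in $\mathcal S'\setminus\mathcal S$, and weighted degrees are at most $\rho$. Testing (A1.2) on the indicator of $\mathcal S$ gives
$$|\mathcal S'\setminus\mathcal S|\ge\frac{|\mathcal S|(n-|\mathcal S|)}{n\chi}.$$
At least one agent is added per window, so the first and last $\lceil\chi\rceil$ agents take $O(\chi)$ windows. In between, $|\mathcal S|$ grows by a factor of at least $1+\frac1{2\chi}$ until it reaches $n/2$. Afterwards, $n-|\mathcal S|$ is multiplied by at most $1-\frac1{2\chi}$ per window. Flooding therefore takes $O(\tau)$ windows.

*Step 2: least squares on a window.* For the window $[jT,(j+1)T)$, agent $i$ stores the averages $G_{ij}$ of $C_i^\top C_i$ and $q_{ij}$ of $C_i^\top y_i$. Let $G_j$ and $q_j$ be their means over the agents. Then $\mu I\le G_j\le rI$. The least-squares solution $\theta_j^*=G_j^{-1}q_j$ has norm at most $2\sqrt\kappa$ and satisfies
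$$\zeta_j:=\|\theta_j^*-\theta(jT)\|\le\sqrt\kappa\int_{jT}^{(j+1)T}\|\dot\theta\|\,\mathrm ds+\Big(\frac1{\mu nT}\int_{jT}^{(j+1)T}\sum_i\|\delta_i\|^2\,\mathrm ds\Big)^{1/2}.\tag{17}$$

During the next $\ell$ windows, the agents compute a common vector $\xi_j$ with
$$\|\xi_j-\theta_j^*\|\le\tfrac12\|\xi_{j-\ell}-\theta_j^*\|+\tfrac\varepsilon2,\tag{18}$$
where $\xi_j=0$ for $j<0$. They output $\xi_j$ during window $j+\ell+1$. At most $\ell$ such computations run in parallel.

For part 1, the agents flood $(G_{ij},q_{ij})$ and take $\xi_j=\theta_j^*$. Here $\ell=O(\tau)$.

For part 2, they perform $\lceil\sqrt\kappa\rceil$ Chebyshev iterations [16], starting from $\xi_{j-\ell}$. These have the form
$$z_{k+1}=\beta_k\Big(z_k-\frac2{r+\mu}(G_jz_k-q_j)\Big)+(1-\beta_k)z_{k-1},\qquad\beta_k\in[1,2].$$
After $k$ steps, the error is multiplied by at most $2\mathrm e^{-2k/\sqrt\kappa}$. Each step requires flooding the $n$ vectors $G_{ij}z_k-q_{ij}$, so $\ell=O(\sqrt\kappa\,\tau)$.

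All agents use the same rounded vectors and thus have identical iterates. Rounding errors grow by a factor of at most three per step, and (18) keeps $\|\xi_j\|\le7\sqrt\kappa$. Hence $O(\sqrt\kappa+\log(N/\varepsilon))$ bits per entry ensure (18). An agent's word lists those of the at most $n\ell$ vectors in transit that it knows. This gives the stated bandwidth.

*Step 3: the gains.* Put $e_j=\|\xi_j-\theta(jT)\|$. For $j\ge\ell$, (18) implies
$$e_j\le\tfrac12e_{j-\ell}+\tfrac12\int_{(j-\ell)T}^{jT}\|\dot\theta\|\,\mathrm ds+\tfrac32\zeta_j+\tfrac\varepsilon2.$$
Take the norm $(T\sum_je_j^2)^{1/2}$ over the indices whose results are output by time $t$, and absorb the first term on the left. By (17), this norm is at most
$$(\ell+3\sqrt\kappa)T\|\dot\theta\|_t+\frac3{\sqrt\mu}\|\delta\|_t+\varepsilon\sqrt t+b,$$
where $b$ accounts for the first windows. The output delay adds at most $(\ell+2)T\|\dot\theta\|_t$. Therefore (2) holds with $g_\theta=(2\ell+2+3\sqrt\kappa)T$ and $g_\delta=3/\sqrt\mu$. ∎
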